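# Adaptive Compensation of Dry Friction Without Velocity Measurement: How Steep Must the Smoothed Relay Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive friction compensators often replace the relay of Coulomb friction by $\tanh(\vartheta\,\cdot)$ with a large slope $\vartheta$, and are analyzed as if the plant did the same. We ask how large $\vartheta$ must be when the plant keeps the relay and can therefore stick. We answer this for the position-feedback immersion and invariance compensator of Romero, Ortega, Fang and Bobtsov, with arbitrary positive gains and no saturation, acting on a mass with unknown viscous and set-valued Coulomb friction. The slope may be any positive, nondecreasing $C^1$ function of time. Global tracking of all references that are bounded together with two derivatives holds *if and only if* $\int_0^\infty dt/\vartheta(t)<\infty$. When the integral converges, no excitation is needed. When it diverges, from every initial condition some smooth bounded reference makes the position error unbounded. For a constant slope, a reference of size $O(\vartheta^{-1/2})$ suffices. For a constant slope and a constant set point we also compute the overshoot. As $\varepsilon\to0$, a mass that starts at rest at distance $\varepsilon$ from the set point, even with exact initial estimates, sticks for a time of order $\varepsilon^{-3}$ and is then thrown a distance of order $\varepsilon^{-1/2}$.

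## I. Introduction

Dry friction limits the accuracy of servomechanisms because it is discontinuous at zero velocity and holds the load at rest under small forces [2]. Its coefficients are uncertain and velocity is seldom measured, which calls for adaptive compensation from position alone. An early design, with a local analysis, is [3]. A global result was obtained by Romero, Ortega, Fang and Bobtsov [1] using immersion and invariance (I&I) [4]. Their plant and their observer contain the same term $\tanh(\vartheta\,\cdot)$. They justify treating $\vartheta$ as known on the ground that it only has to be large enough to imitate a relay.

The scheme has since been tested on hardware and compared with sliding-mode observers [5]–[7], with constant slopes ranging from tens to hundreds. Convergence of the tracking error without excitation is stated in [8, Corollary 3]. These analyses all keep the hyperbolic tangent in the plant, which then cannot stick under a nonzero force. For a plant that does stick, PID control with velocity measurement achieves global regulation [9], whereas overcompensation of friction can cause limit cycles [10]. As far as we know, it has not been asked which slopes make the I&I compensator work on such a plant.

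In this paper we show that *no constant slope does*, and we determine exactly how fast a nondecreasing slope must grow. The condition is integrability of $1/\vartheta$. Thus $\vartheta(t)=(1+t)^{1.01}$ gives global tracking under set-valued friction, with a continuous control signal and without excitation or bounds on the coefficients. With $\vartheta(t)=1+t$, an arbitrarily small reference that tends to zero can make the position unbounded.

The reason is as follows. While the load sticks, the error that drives the estimator is the speed estimate itself, so both friction estimates can only increase. The smoothed compensation vanishes with the speed estimate. Hence, the smaller that estimate is, the larger the friction estimates become before the load breaks away. After breakaway they act as a strong positive feedback.

Some of the ideas are classical. Parameter drift followed by a burst is a well-known failure of adaptive systems under perturbations [11]–[13], and our necessity proof follows that pattern. Here, however, no disturbance or noise is available: the friction law is fixed and dissipative, and only the reference is chosen. The sufficiency proof combines the Lyapunov function of [1], a standard inequality for $\tanh$ [14], and the shrinking boundary layer of robust control [15]. The main contributions are the necessity of the condition and the overshoot law.

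Section II formulates the problem. Section III proves sufficiency and Section IV necessity. Section V treats set-point regulation, and Section VI contains concluding remarks.

## II. Problem Formulation and Preliminaries

### A. Model of the system and adaptive compensator

We consider a unit mass described by

$$
\dot x=v,\qquad \dot v=u-\theta_1v-\theta_2s,\qquad s\in\operatorname{Sgn}(v), \tag{1}
$$

where $\operatorname{Sgn}(v)=\{v/|v|\}$ for $v\ne0$ and $\operatorname{Sgn}(0)=[-1,1]$. The coefficients $\theta_1,\theta_2>0$ are unknown, and only $x$ is measured.

**Assumption 1.** The slope $\vartheta:[0,\infty)\to(0,\infty)$ is $C^1$ and nondecreasing.

This assumption is in force throughout. We write $\vartheta_0:=\vartheta(0)$ and $\vartheta_\infty:=\lim_{t\to\infty}\vartheta(t)$, with $1/\infty:=0$. Define

$$
\phi(t,w):=\begin{bmatrix}w\\ \tanh(\vartheta(t)w)\end{bmatrix},\qquad
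\Phi(t,w):=\begin{bmatrix}w^2/2\\ \log\cosh(\vartheta(t)w)/\vartheta(t)\end{bmatrix},
$$

so that $\partial_w\Phi=\phi$. Given a reference $r$, the compensator is

$$
\begin{aligned}
\dot v_I&=u-\hat\theta^\top\phi(t,\hat v)-k\hat v, & \hat v&=v_I+kx,\\
\dot\theta_I&=\tfrac1k\Gamma\big[\phi(t,\hat v)(\dot v_I+k\hat v)+\partial_t\Phi(t,\hat v)\big], & \hat\theta&=\theta_I-\tfrac1k\Gamma\Phi(t,\hat v),\\
u&=\hat\theta^\top\phi(t,\hat v)+\ddot r-\alpha_1(x-r)-\alpha_2(\hat v-\dot r).
\end{aligned} \tag{2}
$$

Here $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$, and $k,\alpha_1,\alpha_2,\gamma_1,\gamma_2$ are arbitrary positive constants. For constant $\vartheta$ and $\Gamma=\vartheta I$, this is exactly the scheme of [1].

We say that (2) achieves *global tracking* if, for every initial condition and every $r\in C^2$ with $r,\dot r,\ddot r$ bounded, the signals $x,v,v_I,\theta_I,\hat v,\hat\theta,u$ are bounded and $x-r$, $v-\dot r$, $\hat v-v$ tend to zero. The problem is to find all slopes with this property.

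Set $\beta:=\alpha_2+k$ and

$$
\rho:=\ddot r+\alpha_2\dot r+\alpha_1r. \tag{3}
$$

Differentiating $\hat v$ and $\hat\theta$ shows that the closed loop consists of (1) and

$$
\begin{aligned}
\dot{\hat v}&=\rho-\alpha_1x-\beta\hat v+kv,\\
\dot{\hat\theta}&=\Gamma\phi(t,\hat v)(\hat v-v),\\
u&=\hat\theta^\top\phi(t,\hat v)+\rho-\alpha_1x-\alpha_2\hat v.
\end{aligned} \tag{4}
$$

The reference therefore acts only through $\rho$. We allow any locally bounded measurable $\rho$, that is, any $r$ with $\dot r$ locally Lipschitz. Solutions are absolutely continuous, and differential relations hold almost everywhere.

### B. Two preliminary lemmas

Define the errors

$$
\tilde v:=\hat v-v,\quad \tilde\theta:=\hat\theta-\theta,\quad z:=\operatorname{col}(x-r,\hat v-\dot r),\quad \chi:=(|z|^2+\tilde v^2)^{1/2}.
$$

**Lemma 1.** From every initial condition, (1), (4) has a unique solution, defined for all future time. On compact intervals it depends continuously, in the uniform norm, on $\rho$ in the $\mathcal L_2$ norm. There are $c>0$ and a matrix $P>0$, depending only on $k,\alpha_1,\alpha_2$, such that

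$$
\mathcal U:=\tfrac c2\big(\tilde v^2+\tilde\theta^\top\Gamma^{-1}\tilde\theta\big)+z^\top Pz
\quad\text{satisfies}\quad
\dot{\mathcal U}\le-\chi^2+\frac{c\,\theta_2}{\vartheta(t)}. \tag{5}
$$

Consequently, for any initial time $t_0$,

$$
\limsup_{t\to\infty}\frac1t\int_{t_0}^{t_0+t}\chi^2\le\frac{c\,\theta_2}{\vartheta_\infty}. \tag{6}
$$

*Proof.* For $s\in\operatorname{Sgn}(v)$ and any $w$ we have $v[s-\tanh(\vartheta w)]\ge0$. Hence

$$
(w-v)[s-\tanh(\vartheta w)]\le|w|\,[1-\tanh(\vartheta|w|)]\le2|w|e^{-2\vartheta|w|}\le\frac1\vartheta. \tag{7}
$$

The error equations are

$$
\begin{aligned}
\dot{\tilde v}&=-(k+\theta_1)\tilde v-\tilde\theta^\top\phi+\theta_2[s-\tanh(\vartheta\hat v)],\qquad \dot{\tilde\theta}=\Gamma\phi\,\tilde v,\\
\dot z&=Fz-h\tilde v,\qquad F:=\begin{bmatrix}0&1\\-\alpha_1&-\alpha_2\end{bmatrix},\quad h:=\begin{bmatrix}1\\k\end{bmatrix}.
\end{aligned} \tag{8}
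$$

By (7), the derivative of $\frac12(\tilde v^2+\tilde\theta^\top\Gamma^{-1}\tilde\theta)$ is at most $-k\tilde v^2+\theta_2/\vartheta$. Let $F^\top P+PF=-2I$. The derivative of $z^\top Pz$ is then at most $-|z|^2+|Ph|^2\tilde v^2$. Taking $c:=(1+|Ph|^2)/k$ gives (5), and integration gives (6).

A differential inclusion whose right-hand side is upper semicontinuous, with nonempty compact convex values, has local solutions that extend until they leave every compact set [16, §7]. This applies here, and (5) excludes finite escape.

Finally, let $X=(x,v,\hat v,\hat\theta)$ and $X'$ be solutions with inputs $\rho$ and $\rho'$. We have $(v-v')(s-s')\ge0$, and all other terms are locally Lipschitz. On a compact interval, as long as $|X-X'|\le1$, it follows that

$$
\tfrac{d}{dt}|X-X'|^2\le K\big(|X-X'|^2+|\rho-\rho'|^2\big) \tag{9}
$$

for some constant $K$. Gronwall's inequality gives uniqueness and continuous dependence. ∎

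The second lemma says that, just after breakaway, the speed estimate increases with the *displacement*. Let

$$
\tau:=\frac{k}{2(\alpha_1+\beta k)}\le\frac1{2\beta}.
$$

**Lemma 2.** Suppose that $v(t_0)=0$, and that $\rho$ is constant and $u\ge0$ on $[t_0,t_1]$, where $t_1\le t_0+\tau$. Put $y:=x-x(t_0)$, and let $\omega$ solve

$$
\dot\omega=\rho-\alpha_1x(t_0)-\beta\omega,\qquad\omega(t_0)=\hat v(t_0).
$$

Then, on $[t_0,t_1]$, we have $v\ge0$ and

$$
\omega+\tfrac k2y\;\le\;\omega+k\Big(1-\frac{t-t_0}{2\tau}\Big)y\;\le\;\hat v\;\le\;\omega+ky. \tag{10}
$$

*Proof.* Wherever $v<0$, (1) gives $\dot v>0$. Thus $v\ge0$ and $y$ is nondecreasing. The signal $\xi:=\hat v-\omega-ky$ satisfies

$$
\dot\xi=-\beta\xi-(\alpha_1+\beta k)y,\qquad \xi(t_0)=0.
$$

Hence $-(\alpha_1+\beta k)(t-t_0)y(t)\le\xi(t)\le0$, which is (10). ∎

## III. Global Tracking with a Growing Slope

The sufficiency of our condition is a direct consequence of Lemma 1.

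**Proposition 1.** Consider (1), (2) under Assumption 1. If

$$
\int_0^\infty\frac{dt}{\vartheta(t)}<\infty, \tag{11}
$$

then global tracking is achieved. Moreover, for all $t\ge0$,

$$
\mathcal U(t)+\int_0^t\chi^2\le\mathcal U(0)+c\,\theta_2\int_0^\infty\frac{dt'}{\vartheta(t')}. \tag{12}
$$

*Proof.* Integrating (5) gives (12). Hence $z,\tilde v,\tilde\theta$ are bounded and $z,\tilde v\in\mathcal L_2$. Boundedness of the remaining signals follows from (2), because $0\le\log\cosh(\vartheta w)/\vartheta\le|w|$. By (8), $\dot z$ and $\dot{\tilde v}$ are bounded. Barbalat's lemma yields $z,\tilde v\to0$, and so $v-\dot r=z_2-\tilde v\to0$. ∎

## IV. Necessity of the Slope Condition

### A. Unbounded response to small references

We now show that, without (11), even boundedness of the position is lost.

**Proposition 2.** Consider (1), (2) under Assumption 1, and suppose that $\int_0^\infty dt/\vartheta(t)=\infty$. There is a constant $C_*$, depending only on $k,\alpha_1,\alpha_2$, with the following property. For every

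$$
R>C_*\sqrt{\theta_2/\vartheta_\infty}
$$

and every initial condition, there is a reference $r\in C^\infty$ with $|r|,|\dot r|,|\ddot r|\le R$ such that

$$
\limsup_{t\to\infty}\,[x(t)-r(t)]=\infty.
$$

In addition:

(i) If $\vartheta_\infty=\infty$, the reference can be chosen so that $r,\dot r,\ddot r\to0$.

(ii) If $\vartheta$ is constant, it can be chosen so that, for some $\lambda>0$, the regressor $\phi=\phi(t,\hat v(t))$ satisfies $\int_J\phi\phi^\top\ge\lambda I$ on infinitely many disjoint unit intervals $J$.

*Proof.* Fix $\nu>\sqrt{c\,\theta_2/\vartheta_\infty}$. In this proof $C$ denotes constants that depend only on $k,\alpha_1,\alpha_2$. Using inputs with $|\rho|\le C\nu$, we stop the load, wind up the estimate $\hat\theta_2$, release the load, and repeat. Feedback laws serve only to generate a signal $\rho(t)$. By uniqueness, replaying that signal gives the same solution.

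We start with a consequence of (6). Apply any auxiliary reference from a time $t_0$ on. Then some interval $J=[t_0+2n,t_0+2n+1]$, with $n\ge0$ an integer, satisfies $\int_J\chi^2\le2\nu^2$, and hence $\int_J\chi\le2\nu$. By (8), $|\dot z_2|\le L\chi$ with $L:=\alpha_1+\alpha_2+k$. Since $\sup_J|z_2|\le\int_J(|z_2|+|\dot z_2|)$, this interval satisfies

$$
\int_J\chi^2\le2\nu^2,\qquad\int_J|\dot z_2|\le2L\nu,\qquad\sup_J|z_2|\le2(1+L)\nu. \tag{13}
$$

*Step 1 (stopping). From any state at any time $t_0$, an input with $|\rho|\le C\nu$ leads in finite time to $v=\hat v=0$ and $x=x_p$, where $|x_p|\le C\nu$.*

Put $a:=4(1+2L)\nu$. On each interval $[t_0+2n,t_0+2n+1]$, start from $r=\dot r=0$ and let

$$
\ddot r\in-a\operatorname{Sgn}(\hat v).
$$

On the next unit interval, let $r$ be the cubic polynomial that returns $(r,\dot r)$ to zero. A solution exists by the result quoted in Lemma 1. It satisfies $|r|,|\dot r|,|\ddot r|,|\rho|\le C\nu$, and so it is global.

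Take $J$ as in (13). Since $\hat v=\dot r+z_2$, on $J$ we have $\frac d{dt}|\hat v|\le-a+|\dot z_2|$ where $\hat v\ne0$. Almost everywhere on the set where $\hat v=0$, this derivative is zero. At the left endpoint of $J$ we have $\hat v=z_2$. Integration gives

$$
a\cdot\operatorname{meas}\{t\in J:\hat v(t)\neq0\}\le2(1+L)\nu+2L\nu=a/2.
$$

So $\hat v=0$ on at least half of $J$. By (13), $\chi\le2\nu$ at some instant of that set. At this instant $\hat v=0$, $|v|\le2\nu$ and $|x|\le a/2+2\nu$.

From then on, apply $\rho=\alpha_1x-kv$. By (4), $\hat v$ stays at zero and $u=-kv$. Therefore $\frac d{dt}|v|\le-k|v|-\theta_2$ while $v\ne0$. The load stops in finite time, after traveling at most $2\nu/k$.

*Step 2 (winding up). Let $v=\hat v=0$ and $x=x_p$ at a time $t_0$. For every $B$, an input with $|\rho-\alpha_1x_p|\le\nu$ leads in finite time to the same values of $x,v,\hat v$, with $\hat\theta_1\ge\hat\theta_1(t_0)$ and $\hat\theta_2\ge B$.*

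Let $\delta_j:=1/\vartheta(t_0+j)$. By the integral test, $\sum_j\delta_j=\infty$. For $0<\eta\le1$ define

$$
\omega(t):=\eta\,\delta_j\sin^2\!\big(\pi(t-t_0)\big),\qquad t\in[t_0+j-1,\,t_0+j],\quad j\ge1.
$$

Then $\omega\in C^1$, $0\le\vartheta\omega\le\eta$ and $|\dot\omega|\le\pi\eta/\vartheta_0$. Apply $\rho=\alpha_1x_p+\dot\omega+\beta\omega$, and consider the candidate solution

$$
x=x_p,\quad v=0,\quad\hat v=\omega,\quad\dot{\hat\theta}=\Gamma\phi(t,\omega)\omega,\quad u=\hat\theta^\top\phi(t,\omega)+\dot\omega+k\omega.
$$

It is the true solution as long as $|u|\le\theta_2$. Since $\tanh q\ge q/2$ on $[0,1]$, it satisfies

$$
\frac{\gamma_2}{2}\vartheta\omega^2\le\dot{\hat\theta}_2\le\frac{\gamma_2}{\vartheta_0},\qquad
0\le\dot{\hat\theta}_1\le\frac{2\gamma_1}{\gamma_2\vartheta_0}\dot{\hat\theta}_2. \tag{14}
$$

On the $j$th interval, $\hat\theta_2$ therefore increases by at least

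$$
\tfrac3{16}\gamma_2\eta^2\,\frac{\delta_j^2}{\delta_{j-1}}\ge\tfrac3{16}\gamma_2\eta^2\,(2\delta_j-\delta_{j-1}).
$$

These lower bounds have a divergent sum. Hence there is a first integer $N\ge0$ with $\hat\theta_2(t_0+N)\ge B$.

Although $N$ depends on $\eta$, (14) bounds $\hat\theta$ on $[t_0,t_0+N]$ independently of $\eta$. Indeed, $\hat\theta_2$ increases to at most $\max\{\hat\theta_2(t_0),B+\gamma_2/\vartheta_0\}$, and its increment controls that of $\hat\theta_1$. Thus $u=O(\eta)$ uniformly on this interval. For small $\eta$ we have $|u|\le\theta_2$ and $|\dot\omega+\beta\omega|\le\nu$, as required.

*Step 3 (release). For all $M>0$ and $b\in\mathbb R$ there is $B$, independent of the starting time, with the following property. From $v=\hat v=0$, $x=x_p$, $\hat\theta_1\ge b$ and $\hat\theta_2\ge B$, the input $\rho=\alpha_1x_p+\nu$ makes $y=x-x_p$ exceed $M$ within time $\tau$.*

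Measure time from the start of this step, and suppose that $y\le M$ on $[0,\tau]$. Initially $u=\nu>0$. Let $[0,t_1]$ be the largest initial subinterval of $[0,\tau]$ on which $u\ge0$. Lemma 2 applies there, with $\omega=\nu(1-e^{-\beta t})/\beta\ge\nu t/2$. It gives $v\ge0$ and

$$
\tfrac\nu2t+\tfrac k2y\le\hat v\le\bar w:=\nu/\beta+kM.
$$

By (4), $\dot{\hat\theta}_1\ge-\gamma_1\bar wv$ and $\dot{\hat\theta}_2\ge-\gamma_2v$. Thus $\hat\theta_1\ge b-\gamma_1\bar wM$ and $\hat\theta_2\ge B-\gamma_2M$. By concavity, $\tanh(\vartheta\hat v)\ge\hat v\tanh(\vartheta_0\bar w)/\bar w$. For $B\ge\gamma_2M$ we obtain $u\ge\nu+G\hat v$, where

$$
G:=(B-\gamma_2M)\frac{\tanh(\vartheta_0\bar w)}{\bar w}+b-\gamma_1\bar wM-\frac{2\alpha_1}k-\alpha_2.
$$

Note that $G\to\infty$ as $B\to\infty$. Once $G>0$ we have $u\ge\nu$ on $[0,t_1]$, so $t_1=\tau$. Then $\ddot y+\theta_1\dot y\ge G\nu t/2-\theta_2$ on $[0,\tau]$. Integrating twice,

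$$
M(1+\theta_1\tau)\ge\frac{G\nu\tau^3}{12}-\frac{\theta_2\tau^2}2.
$$

This is false for large $B$.

*Step 4 (excitation, needed only for (ii)).* Let $\vartheta$ be constant. From any state at time $t_0$, apply the zero-mean auxiliary reference with $\dot r=a'\sin(2\pi(t-t_0))$, where $a':=16(1+L)\nu$. On an interval $J$ satisfying (13) we have $|\hat v-\dot r|\le a'/8$. So $J$ contains two subintervals of fixed length on which, respectively,

$$
\hat v\in[a'/8,\,5a'/8]\qquad\text{and}\qquad\hat v\in[3a'/4,\,9a'/8].
$$

The function $\tanh(\vartheta w)/w$ is strictly decreasing for $w>0$. Two regressors taken from these two ranges are therefore linearly independent. By compactness, $\int_J\phi\phi^\top\ge2\lambda I$, with $\lambda>0$ independent of the initial state and time.

*Step 5 (iteration).* We build $\rho$ in stages $j=1,2,\dots$, each starting from the state left by the previous one. Stage $j$ begins with Step 4 if $\vartheta$ is constant. Next we perform Step 1 and call the resulting value of $\hat\theta_1$ $b$. We take $B$ from Step 3 with $M=j+1+|x_p|$, and perform Steps 2 and 3. At the end, $x>j+1$.

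Before starting the next stage, we replace the input of this stage by a $C^\infty$ function that has the same bound $C\nu$ and vanishes near both endpoints. By Lemma 1, it can be taken so close in $\mathcal L_2$ that the stage still ends with $x>j$, and that the integral of Step 4 is still at least $\lambda I$.

There is no finite escape, so the stages cover $[0,\infty)$. We obtain a smooth input with $|\rho|\le C\nu$ and $\limsup x=\infty$. Define $r$ by (3) with zero initial conditions. This filter is exponentially stable, so $|r|,|\dot r|,|\ddot r|\le C_1\nu$, where $C_1$ depends only on $k,\alpha_1,\alpha_2$. The main claim and (ii) follow with $C_*:=C_1\sqrt c$ and $\nu:=R/C_1$.

If $\vartheta_\infty=\infty$, every $\nu>0$ is admissible, and we use $\nu/j$ in stage $j$. Then $\rho\to0$, which gives (i). ∎

### B. Discussion about condition (11)

Propositions 1 and 2 show that, under Assumption 1, condition (11) is necessary and sufficient for global tracking. Three comments are in order.

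1. The failure cannot be seen in long-run averages. By (6), the mean-square error is $O(1/\vartheta_\infty)$ for every reference, including those of Proposition 2. For $\vartheta(t)=1+t$ it is zero.

2. Assumption 1 of [1] asks for excitation levels $\lambda_j$, with $\sum\lambda_j^2=\infty$, on nonoverlapping windows whose lengths are bounded above and away from zero. The references in Proposition 2(ii) satisfy it. That assumption thus gives no protection against sticking, because it allows arbitrarily long gaps between the windows.

3. Necessity concerns slopes fixed in advance. One may instead generate the slope on line by
$$
\dot\vartheta=\vartheta^2m,\qquad m:=|\hat v|\,[1-\tanh(\vartheta|\hat v|)].
$$
By (7), $\dot\vartheta\le\vartheta$ and $\frac d{dt}(\mathcal U+c\,\theta_2/\vartheta)\le-\chi^2$. Global tracking follows as in Proposition 1. If $|\dot r|\ge r_0>0$ for large $t$, then eventually $m=O(e^{-r_0\vartheta})$, and this slope grows only as $O(\log t)$.

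## V. Application to Set-Point Regulation

The references of Proposition 2 are tailored to the plant and its initial state. We now show that, for a constant slope, arbitrarily large overshoots also occur with a constant reference. Take $r\equiv0$ and define

$$
g:=\gamma_1+\gamma_2\vartheta^2,\qquad\omega_*:=\frac{\alpha_1\varepsilon}{\alpha_2+k}.
$$

**Proposition 3.** Consider (1), (2) with constant $\vartheta$ and $r\equiv0$. For every compact $\mathcal K\subset\mathbb R^2$ there is $w_0>0$ with the following property. Let

$$
x(0)=-\varepsilon,\qquad v(0)=0,\qquad|\hat v(0)|\le w_0,\qquad\hat\theta(0)\in\mathcal K,
$$

with $\varepsilon>0$ small enough. Then the load is at rest until a time $T$, and has $v>0$ from then until a time $T'$ at which $v(T')=0$. As $\varepsilon\to0$, uniformly in these initial conditions, $T'-T\to0$ and

$$
T\sim\frac{\theta_2}{g\,\omega_*^3},\qquad
x(T')\sim2\sqrt{\frac{\theta_2}{k\,g\,\omega_*}},\qquad
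\max_{[T,T']}v\sim\frac{\sqrt{\gamma_1}\,\theta_2}{g\,\omega_*}. \tag{15}
$$

Here $\sim$ means that the ratio tends to one. The exact initialization $\hat v(0)=0$, $\hat\theta(0)=\theta$ is included.

*Proof.* Constants in $O(\cdot)$ may depend on the gains, $\vartheta$, $\theta$ and $\mathcal K$, but not on $\varepsilon$ or on $w_0\le1$. We drop the time argument of $\phi$.

*Step 1 (sticking).* As long as $|u|\le\theta_2$, the load is at rest and

$$
\hat v=\omega(t):=\omega_*+(\hat v(0)-\omega_*)e^{-\beta t}.
$$

Since $\int_0^\infty|\omega-\omega_*|=O(1)$, equations (4) give

$$
\hat\theta=\omega_*t\,\Gamma\phi(\omega_*)+O(1),\qquad
u=\omega_*t\,\phi(\omega_*)^\top\Gamma\phi(\omega_*)+O(\varepsilon+w_0e^{-\beta t}). \tag{16}
$$

Fix $w_0$ so that the last remainder is smaller than $\theta_2/2$ in modulus for small $\varepsilon$. Then $u>-\theta_2$. Also $\phi(\omega_*)^\top\Gamma\phi(\omega_*)\sim g\omega_*^2$. Hence $u$ first reaches $\theta_2$ at a time $T$ of order $\varepsilon^{-3}$. At that time the remainder is $o(1)$, so

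$$
T\sim\frac{\theta_2}{g\omega_*^3},\qquad A:=\hat\theta_1(T)\sim\frac{\gamma_1\theta_2}{g\omega_*},\qquad0\le D:=\hat\theta_2(T)=O(A). \tag{17}
$$

*Step 2 (breakaway).* From now on we measure time from $T$ and put $y:=x+\varepsilon$. For $t\ge0$ we have $\omega_*/2\le\omega\le2\omega_*$, and $|\dot\omega|=O(e^{-\beta T})$ is smaller than any power of $\varepsilon$.

Set $\bar w:=\sqrt{kA/(8\gamma_1)}$. Let $[0,t_1]$ be the largest initial subinterval of $[0,\tau]$ on which $u\ge0$ and $\hat v\le\bar w$. On it, Lemma 2 and (4) give $v\ge0$ and

$$
\hat v\ge\omega+\tfrac k2y,\qquad\hat\theta_1\ge A+\tfrac14\gamma_1\omega_*^2t-\gamma_1\bar wy,\qquad\hat\theta_2\ge D-\gamma_2y.
$$

Substituting into the control law,

$$
u\ge\big[(A-\alpha_2)\omega+D\tanh(\vartheta\omega)+\alpha_1\varepsilon\big]+\tfrac18\gamma_1\omega_*^3t+\big[\tfrac k2(A-\alpha_2)-\gamma_1\bar w^2-\gamma_2-\alpha_1\big]y.
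$$

The first bracket equals $\theta_2$ at $t=0$, and its derivative is $o(\varepsilon^3)$. The second equals $3kA/8-O(1)$. For small $\varepsilon$, with $d:=\gamma_1\omega_*^3/16$, we get

$$
\ddot y+\theta_1\dot y\ge u-\theta_2\ge\tfrac14kA\,y+d\,t. \tag{18}
$$

In particular, $v>0$ on $(0,t_1]$ and $u(t_1)>0$.

Let $\mu>0$ solve $\mu^2+\theta_1\mu=kA/4$, so that $\mu$ is of order $\varepsilon^{-1/2}$. By (18), $p:=\dot y+(\mu+\theta_1)y$ satisfies $\dot p\ge\mu p+d\,t$. Hence

$$
p(t)\ge\frac d{\mu^2}\big(e^{\mu t}-1-\mu t\big).
$$

On the other hand, $y\le2\bar w/k$ gives $\int_0^{t_1}p=O(A)$. So $e^{\mu t_1}$ is bounded by a power of $1/\varepsilon$, and

$$
t_1=O\big(\sqrt\varepsilon\,\log(1/\varepsilon)\big).
$$

Thus $t_1<\tau$, and the definition of $t_1$ forces $\hat v(t_1)=\bar w$.

*Step 3 (the stroke).* Since $t_1\to0$, (10) gives $\hat v=ky+o(\sqrt A)$ uniformly on $[0,t_1]$. On that interval $\hat\theta_2=O(A)$, and

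$$
\hat\theta_1=A+\gamma_1\!\int\hat v^2\,dt-\gamma_1\!\int\hat v\,dy=A-\tfrac12\gamma_1ky^2+o(A).
$$

Therefore $u=ky\,(A-\frac12\gamma_1ky^2)+o(A^{3/2})$. The identity $\frac12v^2=\int(u-\theta_2-\theta_1v)\,dy$ first gives $v=O(A)$, and then

$$
v^2=ky^2\big(A-\tfrac14\gamma_1ky^2\big)+o(A^2)\qquad\text{on }[0,t_1]. \tag{19}
$$

Introduce the scaled variables

$$
Y:=\frac y{\sqrt A},\quad V:=\frac vA,\quad W:=\frac{\hat v}{\sqrt A},\quad\Theta:=\frac{\hat\theta}A,\quad\sigma:=\sqrt A\,(t-t_1).
$$

On bounded sets, and up to terms $O(A^{-1/2})$ that include the friction force, (1) and (4) become

$$
Y'=V,\qquad V'=\Theta_1W,\qquad W'=kV,\qquad\Theta_1'=-\gamma_1WV,\qquad\Theta_2'=0, \tag{20}
$$

where the prime denotes $d/d\sigma$. At $\sigma=0$, $\Theta_2$ is bounded, and the other variables converge to the point

$$
Y=\frac1{\sqrt{8k\gamma_1}},\quad W=kY,\quad\Theta_1=1-\tfrac12\gamma_1kY^2,\quad V=\sqrt{kY^2\big(1-\tfrac14\gamma_1kY^2\big)}.
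$$

The solution of (20) from this point preserves the expressions for $W$ and $\Theta_1$, and it is given by

$$
Y(\sigma)=\frac2{\sqrt{k\gamma_1}}\operatorname{sech}\big(\sqrt k\,(\sigma-\sigma_0)\big)
$$

for some $\sigma_0>0$. Its velocity is positive on $[0,\sigma_0)$, where it attains the maximum $1/\sqrt{\gamma_1}$, and negative after $\sigma_0$.

By Gronwall's inequality, $(Y,V,W,\Theta_1)$ converges to this solution uniformly on $[0,\sigma_0+1]$. Hence $v$ first vanishes at $\sigma=\sigma_0+o(1)$, so $T'-T\to0$ and $x(T')\sim2\sqrt{A/(k\gamma_1)}$. Using also (19), we get $\max_{[T,T']} v\sim A/\sqrt{\gamma_1}$. Substituting (17) proves (15). ∎

It follows that a bounded solution cannot approach the set point gradually.

**Corollary 1.** Let $\vartheta$ be constant and $r\equiv0$. Every solution with $(x,v,\hat v,\hat\theta)$ bounded satisfies one of the following.

(a) $x(t)=0$ for all sufficiently large $t$.

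(b) $\liminf_{t\to\infty}(|x|+|v|+|\hat v|)>0$, and $x(t)$ has no limit.

*Proof.* Suppose that $(x,v,\hat v)(t_j)\to0$ along a sequence $t_j\to\infty$. Since $\hat\theta$ is bounded, $|u|\le\theta_2/2$ near $(x,v,\hat v)=0$. For large $j$ the load therefore stops within time $2|v(t_j)|/\theta_2$, and we may assume $v(t_j)=0$.

The loop is invariant under $(x,v,\hat v)\mapsto-(x,v,\hat v)$. So, if $x(t_j)\ne0$ for infinitely many $j$, Proposition 3 contradicts boundedness. Otherwise, (16) with $\varepsilon=0$ shows that the load stays at $x=0$ from some $t_j$ on. This is (a).

Finally, suppose that $x\to x_\infty$. Barbalat's lemma gives $v\to0$. By (4), $\hat v\to-\alpha_1x_\infty/\beta$ and $\dot{\hat\theta}_1\to\gamma_1(\alpha_1x_\infty/\beta)^2$. Boundedness forces $x_\infty=0$, and we are in the previous case. ∎

**Remark.** Large overshoots do not require a discontinuous plant. Replace $s$ in (1) by $\tanh(\vartheta_pv)$. By (7), comparing this plant with (1) adds only $2\theta_2/\vartheta_p$ to the right-hand side of (9). Its solutions therefore converge to those of (1), (4) on compact intervals as $\vartheta_p\to\infty$. Thus, given $M$ and a constant $\vartheta$, every small enough $\varepsilon$ gives an overshoot larger than $M$ once $\vartheta_p$ is large enough, depending on $\varepsilon$. This is consistent with [1], where $\vartheta_p=\vartheta$.

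## VI. Concluding Remarks

For a mass with viscous and set-valued Coulomb friction, and among nondecreasing $C^1$ slopes, the I&I compensator achieves global tracking exactly when $1/\vartheta$ is integrable. A large constant slope makes the mean-square error small. It still allows unbounded responses to references of size $O(\vartheta^{-1/2})$, and its set-point overshoot diverges as the initial error vanishes.

The results concern the continuous-time scheme without noise, saturation, projection or leakage. The effect of noise and sampling on a growing slope is not addressed, and neither are friction models with presliding, such as LuGre. The formulas (15) are asymptotic for fixed gains, and the waiting time can be very long. We have also not decided whether a *constant* reference admits a single solution with unbounded position. By Proposition 3, it would suffice to find one that stops at arbitrarily small nonzero errors, with $\hat v$ small and $\hat\theta$ in a fixed compact set at those instants.
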